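# Angular Gaussian estimation by a separating hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auderset, Mazza and Ruh described the set of maxima of the real or complex angular Gaussian log-likelihood function for an arbitrary Borel probability measure on projective space. This paper gives a short proof of their theorem, including its boundary cases. The likelihood equation is relaxed to a convex matrix inequality on the closed positive semidefinite cone, where one separation argument shows that it always has a non-zero solution. The rest follows from the concavity of the logarithm and one explicit evaluation of the likelihood.

*AMS subject classifications:* 62H11; 62H12; 52A20

*Keywords:* Angular Gaussian; Multivariate Cauchy; Maximum likelihood; Tyler's estimator; Isotropic measure; Separation theorem

## 1. Introduction

The angular Gaussian distribution is the law of the axis spanned by a centred normal vector. Its real form is a model for directional data, its complex form is a model for plane shapes, and in an affine chart it becomes the multivariate Cauchy distribution. Whether its maximum likelihood estimate (MLE) exists and is unique depends on the mass that the data give to subspaces. Auderset, Mazza and Ruh [2, Theorem 1] settled this question over both fields and for every Borel probability measure.

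The hard part is existence, and it has been approached in several ways. Tyler [15] and Kent and Tyler [12] analyse a fixed point iteration for real samples. The proof in [2] shows that the negative log-likelihood is convex along the geodesics of a symmetric space, then computes its slope at infinity in terms of flags. Dümbgen, Pauly and Schweizer [9] also use convexity and coercivity along matrix exponentials. Biliotti and Ghigi [4] and Biliotti and Zedda [5] treat the equivalent stability problem by momentum maps. In geometry, the question is whether a measure on the sphere has an isotropic linear image; see Barthe [3], Forster [10], Klartag [13] and Böröczky et al. [6].

We prove the whole theorem of [2] without iteration, geodesics, flags or coercivity estimates, and we never differentiate the likelihood. The likelihood equation has the form $\theta=\Phi(\theta)$, where $\Phi$ is concave in the ordinary sense and extends to singular matrices. A separating hyperplane shows that $\Sigma\le\Phi(\Sigma)$ always has a non-zero positive semidefinite solution. If this solution is invertible, it is an MLE up to scale. If it is singular, its range is a subspace that carries at least its proportional share of the mass. Beyond linear algebra, we use only Fatou's lemma, the concavity of the logarithm, and the separation of a point from a closed convex set in finite dimension.

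The closest earlier work is that of Soloveychik and Wiesel [14], who relax the likelihood equation of a sample to a convex program, and of Diakonikolas, Kane and Tzamos [8], who use a similar semidefinite program. Both papers deduce that their program is solvable from the known existence theorem. We argue in the opposite direction, and we have not found this argument in the literature. It is in the spirit of the max–min proofs of Perron's theorem; concave Perron–Frobenius theory was applied to a regularized estimator by Chen, Wiesel and Hero [7]. The extension of $\Phi$ to singular matrices is built from shorted operators (see [1]). The inequality of Section 5 is a standard use of Jensen's inequality, and the test matrices of Section 6 are the usual ones (cf. [2, Section 7] and [11, Appendix D]). No result of the cited papers is used in the proof.

Section 2 fixes the notation and Section 3 states the theorem. Section 4 contains the existence argument, and Section 5 identifies the maxima for an isotropic measure. The theorem is deduced in Sections 6 and 7.

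## 2. The angular Gaussian model and changes of basis

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and put $n=q+1$. The points of $\mathbb F\mathrm P^q$ are the axes $[x]$ of the non-zero vectors $x\in\mathbb F^n$. We write $x^*$ for the conjugate transpose, and $A\le B$ if $B-A$ is positive semidefinite. The parameter space $\Theta_q^{\mathbb F}$ consists of the positive definite self-adjoint matrices of order $n$ and determinant 1. The angular Gaussian log-likelihood of a Borel probability measure $P$ on $\mathbb F\mathrm P^q$ is

$$
\ell_P(\theta)=i_{\mathbb F}\,n\int\log\frac{x^*x}{x^*\theta^{-1}x}\,dP([x])\qquad(\theta\in\Theta_q^{\mathbb F}),
$$

where $i_{\mathbb R}=\frac12$ and $i_{\mathbb C}=1$. The Cauchy log-likelihood is the same function in other parameters [2, Sections 2 and 3], so it needs no separate treatment.

We work with the measure $\mu=nP$, of total mass $n$. For a linear subspace $E$, the symbols $\mu(E)$ and $\int_E$ refer to the set of axes contained in $E$. In integrals, $x$ stands for a unit vector on the axis $[x]$. For any positive definite $\theta$, put

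$$
\rho_\mu(\theta)=\log\det\theta+\int\log(x^*\theta^{-1}x)\,d\mu. \tag{1}
$$

Then $\rho_\mu(I)=0$, $\rho_\mu(c\theta)=\rho_\mu(\theta)$ for $c>0$, and $\ell_P=-i_{\mathbb F}\rho_\mu$ on $\Theta_q^{\mathbb F}$. So the maxima of $\ell_P$ are the minima of $\rho_\mu$, rescaled to determinant 1.

A *change of basis* replaces $\mu$ by its image $g\mu$ under $[x]\mapsto[gx]$, where $g$ is an invertible matrix. We have $(g\mu)(gE)=\mu(E)$ and

$$
\rho_{g\mu}(g\theta g^*)=\rho_\mu(\theta)+\log|\det g|^2-\int\log\|gx\|^2\,d\mu .
$$

The last two terms do not depend on $\theta$. Hence the diffeomorphism $\theta\mapsto|\det g|^{-2/n}g\theta g^*$ of $\Theta_q^{\mathbb F}$ carries the maxima of $\ell_P$ onto those of $\ell_{gP}$, and we may change basis freely.

## 3. Maximum likelihood estimates, main result

Following [2], a non-empty proper projective subspace $V$ of $\mathbb F\mathrm P^q$ is *$P$-elliptic*, *$P$-parabolic* or *$P$-hyperbolic* according as $P(V)$ is less than, equal to or greater than $(\dim V+1)/(q+1)$. A $P$-parabolic subspace is *minimal* if it contains no other one. Projective subspaces form a *direct sum decomposition* of $\mathbb F\mathrm P^q$ if $\mathbb F^n$ is the direct sum of the corresponding linear subspaces.

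**Theorem 1** (Auderset, Mazza and Ruh). *Let $P$ be any Borel probability measure on the real or complex projective space $\mathbb F\mathrm P^q$.*

1. *If all non-empty proper projective subspaces are $P$-elliptic, then $\ell_P$ has exactly one maximum.*
2. *If some subspace is $P$-hyperbolic, then $\sup\ell_P=\infty$.*
3. *Suppose that no subspace is $P$-hyperbolic and that some subspace is $P$-parabolic.*

   (a) *If $\mathbb F\mathrm P^q$ is the direct sum of minimal $P$-parabolic subspaces $V_1,\dots,V_s$, then the maxima of $\ell_P$ form a submanifold of $\Theta_q^{\mathbb F}$ of dimension $s-1$.*

   (b) *If there is no such decomposition, then $\ell_P$ has no maximum.*

For the linear subspace $E$ corresponding to $V$, the three types read $\mu(E)<\dim E$, $\mu(E)=\dim E$ and $\mu(E)>\dim E$. Call a non-zero linear subspace $E$ *balanced* if $\mu(E)=\dim E$, and *minimal balanced* if, in addition, it contains no other balanced subspace. The balanced subspaces are thus the parabolic ones together with $\mathbb F^n$. With this convention, part 1 will be the case $s=1$ of part 3(a).

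## 4. Concavity and the maximum likelihood equation

In this section $n\ge1$, and $\mu$ is any Borel measure of mass $n$ on the axes of $\mathbb F^n$. We say that $\mu$ is *isotropic* if $\int xx^*\,d\mu=I$.

**Theorem 2.** *If $\mu(E)<\dim E$ for every non-zero proper linear subspace $E$, then $\mu$ is isotropic after a change of basis.*

For $\Sigma\ge0$ and $x\ne0$, define

$$
m(\Sigma,x)=\inf\{y^*\Sigma y\mid y^*x=1\}.
$$

As an infimum of linear functions of $\Sigma$, it is concave and upper semicontinuous in $\Sigma$. For a unit vector $x$, the choice $y=x$ gives $0\le m(\Sigma,x)\le\operatorname{tr}\Sigma$. Substituting in the infimum gives

$$
m(\Sigma,\lambda x)=|\lambda|^{-2}m(\Sigma,x),\qquad m(g\Sigma g^*,gx)=m(\Sigma,x) \tag{2}
$$

for scalars $\lambda\neq0$ and invertible $g$. If $\pi$ is the orthogonal projector onto a subspace $E$ and $\|x\|=1$, then

$$
m(\pi,x)=\begin{cases}1&\text{if }x\in E,\\ 0&\text{if }x\notin E.\end{cases} \tag{3}
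$$

Indeed, if $x\in E$, then $1=(\pi y)^*x\le\|\pi y\|$, with equality for $y=x$. If $x\notin E$, we can choose $y$ in $E^\perp$.

Every $\Sigma\ge0$ has the form $g\pi g^*$ with $g$ invertible and $\pi$ an orthogonal projector. So (2) and (3) show that $m(\Sigma,x)$ is a Borel function of $x$, and that $m(\theta,x)=1/(x^*\theta^{-1}x)$ for positive definite $\theta$. Put

$$
\Phi_\mu(\Sigma)=\int m(\Sigma,x)\,xx^*\,d\mu .
$$

For positive definite $\theta$, the equation $\theta=\Phi_\mu(\theta)$ is the usual likelihood equation. By (2), the integrand is unchanged when $x$ is rescaled, and

$$
\Phi_{g\mu}(g\Sigma g^*)=g\,\Phi_\mu(\Sigma)\,g^*. \tag{4}
$$

Moreover, for positive definite $\theta$,

$$
\operatorname{tr}\big[\theta^{-1}(\Phi_\mu(\theta)-\theta)\big]=\int\frac{x^*\theta^{-1}x}{x^*\theta^{-1}x}\,d\mu-n=0. \tag{5}
$$

The next statement makes no assumption on the masses of subspaces.

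**Proposition 1.** *There is a matrix $\Sigma\ge0$ of trace 1 such that $\Sigma\le\Phi_\mu(\Sigma)$.*

**Proof.** Let $K$ be the compact convex set of positive semidefinite matrices of trace 1. In the real vector space of self-adjoint matrices, consider the non-empty set

$$
C=\{H\mid H\le\Phi_\mu(\Sigma)-\Sigma\ \text{ for some }\Sigma\in K\}.
$$

We must show that $0\in C$.

For each vector $y$, the function

$$
\Sigma\mapsto y^*(\Phi_\mu(\Sigma)-\Sigma)y=\int m(\Sigma,x)\,|y^*x|^2\,d\mu-y^*\Sigma y
$$

is concave on $K$. It is also upper semicontinuous, by Fatou's lemma and the bound $0\le m\le1$. Hence $C$ is convex and, since $K$ is compact, closed. The same bound gives $\operatorname{tr}H\le n-1$ for $H\in C$.

Suppose that $0\notin C$. By separation, there is a self-adjoint $Z$ with $\operatorname{tr}(ZH)\le-1$ for all $H\in C$. If $H\in C$, then $H-tyy^*\in C$ for all $t\ge0$ and all $y$, which forces $Z\ge0$. So $W=Z+I/n$ is positive definite, and

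$$
\operatorname{tr}(WH)\le-1+\frac{n-1}{n}<0\qquad(H\in C).
$$

Now take $\theta=W^{-1}/\operatorname{tr}(W^{-1})\in K$ and $H=\Phi_\mu(\theta)-\theta\in C$. Eq. (5) gives $\operatorname{tr}(WH)=0$, a contradiction. □

**Proof of Theorem 2.** Take $\Sigma$ from Proposition 1. By (4), we may change basis so that $\Sigma$ becomes the orthogonal projector $\pi$ onto a subspace $E\ne0$. By (3), the inequality $\pi\le\Phi_\mu(\pi)$ reads

$$
\pi\le\int_E xx^*\,d\mu .
$$

Taking traces gives $\dim E\le\mu(E)$, so $E=\mathbb F^n$ by hypothesis. Then $\int xx^*\,d\mu-I$ is positive semidefinite with trace 0, hence zero. □

## 5. Log-likelihood of an isotropic measure

**Lemma 1.** *If $\mu$ is isotropic, then the minimum value of $\rho_\mu$ is 0. It is attained at $\theta$ if and only if $\mu$ is concentrated on the union of the eigenspaces of $\theta$.*

**Proof.** Write $\theta^{-1}=\sum_j a_jp_j$, where the $a_j>0$ are the distinct eigenvalues and the $p_j$ are the spectral projectors. For a unit vector $x$, the numbers $\|p_jx\|^2$ sum to 1. By strict concavity of the logarithm,

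$$
\log(x^*\theta^{-1}x)=\log\sum_j a_j\|p_jx\|^2\ \ge\ \sum_j\|p_jx\|^2\log a_j,
$$

with equality exactly when $x$ lies in an eigenspace. Isotropy gives $\int\|p_jx\|^2\,d\mu=\operatorname{tr}p_j$, so the right-hand side integrates to $-\log\det\theta$. Thus $\rho_\mu(\theta)\ge0=\rho_\mu(I)$, with equality as stated. □

## 6. Non-existence of MLE's

Let $\pi$ be the orthogonal projector onto a non-zero subspace $E$. For $0<\varepsilon<1$, put $\theta_\varepsilon=\varepsilon^{-1}\pi+(I-\pi)$, so that $\theta_\varepsilon^{-1}=I-(1-\varepsilon)\pi$. Splitting the integral in (1) gives

$$
\rho_\mu(\theta_\varepsilon)=(\mu(E)-\dim E)\log\varepsilon+\int_{x\notin E}\log\big(1-(1-\varepsilon)\|\pi x\|^2\big)\,d\mu. \tag{6}
$$

The last integral is at most 0. It vanishes only if $\mu$ is concentrated on $E\cup E^\perp$.

**Proof of Theorem 1.** *Part 2:* If $\mu(E)>\dim E$, then (6) shows that $\rho_\mu(\theta_\varepsilon)\to-\infty$ as $\varepsilon\to0$. Hence $\sup\ell_P=\infty$.

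*Part 3(b):* Suppose that $\ell_P$ has a maximum. We construct the decomposition. After a change of basis the maximum is $I$, so $\rho_\mu\ge0$. By (6), $\mu$ is then concentrated on $E\cup E^\perp$ for every balanced $E$.

Choose a maximal family $E_1,\dots,E_s$ of pairwise orthogonal minimal balanced subspaces, and let $F$ be the orthogonal complement of their sum. Almost every axis either lies in some $E_k$ or is orthogonal to all of them. Hence

$$
\mu(F)=n-\sum_k\mu(E_k)=n-\sum_k\dim E_k=\dim F .
$$

If $F$ were non-zero, it would be balanced and would contain a minimal balanced subspace, contradicting maximality. So $\mathbb F^n=E_1\oplus\dots\oplus E_s$.

Since a parabolic subspace exists, $\mathbb F^n$ is not minimal balanced. The $E_k$ are therefore proper, and they correspond to minimal $P$-parabolic subspaces. □

## 7. The decomposable case

The two remaining parts follow from an explicit description of the maxima (cf. [2, Theorem 5]).

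**Theorem 3.** *Suppose that $\mu(E)\le\dim E$ for every linear subspace $E$, and that $\mathbb F^n=E_1\oplus\dots\oplus E_s$ with $s\ge1$ and each $E_k$ minimal balanced. Then, after a change of basis, the $E_k$ are coordinate subspaces and the maxima of $\ell_P$ are exactly the matrices*

$$
e^{t_1}\pi_1+\dots+e^{t_s}\pi_s\qquad\Big(t\in\mathbb R^s,\ \ \sum_k t_k\dim E_k=0\Big), \tag{7}
$$

*where $\pi_k$ is the orthogonal projector onto $E_k$.*

**Proof.** The $E_k$ have no axis in common pairwise, and their masses sum to $n$. So $\mu$ is concentrated on their union. The restriction of $\mu$ to $E_k$ has mass $\dim E_k$, and by minimality it satisfies the hypothesis of Theorem 2 in $E_k$. It is therefore isotropic in some basis of $E_k$. Join these bases into a basis of $\mathbb F^n$. In the new coordinates,

$$
\int xx^*\,d\mu=\sum_k\int_{E_k}xx^*\,d\mu=\sum_k\pi_k=I .
$$

By Lemma 1, every matrix (7) is a maximum of $\ell_P$.

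Conversely, let $\theta$ be a maximum, with eigenspaces $W_1,\dots,W_r$. By Lemma 1, $\mu$ is concentrated on their union. So, for each $k$,

$$
\dim E_k=\mu(E_k)=\sum_j\mu(E_k\cap W_j)\le\sum_j\dim(E_k\cap W_j)\le\dim E_k .
$$

Equality holds throughout, and in the first inequality it holds term by term. Hence some $E_k\cap W_j$ is non-zero and balanced, and by minimality it equals $E_k$. Thus $\theta$ acts on each $E_k$ as a positive scalar. Since $\det\theta=1$, it has the form (7). □

**End of the proof of Theorem 1.** *Part 1:* The space $\mathbb F^n$ is itself minimal balanced. Theorem 3 applies with $s=1$, and (7) consists of a single matrix.

*Part 3(a):* Apply Theorem 3 to the linear subspaces corresponding to $V_1,\dots,V_s$. The map $t\mapsto\sum_k e^{t_k}\pi_k$ is a smooth embedding of $\mathbb R^s$ into the diagonal matrices, and (7) is the image of a hyperplane. So the maxima form a submanifold of $\Theta_q^{\mathbb F}$ diffeomorphic to $\mathbb R^{s-1}$. □
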